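\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{propo}{Proposition}
\newtheorem{definition}[propo]{Definition}
\newtheorem{thm}[propo]{Theorem}
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{remark}[propo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\JS}{d_{\rm JS}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\re}{\operatorname{Re}}

\title{The packing curve: Recovering mode collapse from the losses of packed discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Packing is a remedy for mode collapse in generative adversarial networks. The discriminator judges $m$ samples at a time, so a generator $Q$ with target $P$ pays the loss $\TV(P^m,Q^m)$. Lin, Khetan, Fanti and Oh bounded this loss in terms of the mode collapse region of $(P,Q)$. We ask the converse question: do the losses, taken over all $m$, determine the region? There are two evident ambiguities. One can swap $P$ and $Q$, and many pairs at distance $\tau$ attain the largest possible loss $1-(1-\tau)^m$. We prove that on finite alphabets there is no other ambiguity. The main step of the proof reduces the losses modulo a large prime. We obtain the same conclusion for smooth or lattice log-likelihood ratios with light tails, and show that it fails without the tail condition. Even then, the losses determine whether the generator has dropped or invented a mode outright.
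\end{abstract}

\section{Introduction}

A generative adversarial network \cite{GPM14} fits a generator distribution $Q$ to a target distribution $P$ by minimizing a loss supplied by a discriminator. A defect of $Q$ can be penalized only if it shows up in that loss. One common defect is mode collapse, in which $Q$ gives very little mass to a set that is likely under $P$.

\paragraph{Primer on packing.}
Lin, Khetan, Fanti and Oh \cite{LKFO} say that $(P,Q)$ has $(\varepsilon,\delta)$-\emph{mode collapse} if $Q(S)\le\varepsilon<\delta\le P(S)$ for some set $S$. They speak of \emph{mode augmentation} when this holds with $P$ and $Q$ exchanged. The convex hull of the points $(\varepsilon,\delta)$ at which collapse occurs is the \emph{mode collapse region} $\cR(P,Q)$, and its upper boundary is the ROC curve. An ideal discriminator with $0$-$1$ loss sees one number attached to this region, the total variation distance $\tau=\TV(P,Q)$. A \emph{packed} discriminator receives $m$ independent samples and sees $\TV(P^m,Q^m)$. The main theorems of \cite{LKFO} give the range of this quantity under constraints on the region. They show that packing separates some generators that have the same $\tau$.

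\paragraph{The inverse problem.}
Does packing separate all generators with different regions? The loss of degree $m$ records one tangent line of the region $\cR(P^m,Q^m)$, the one of slope one. We are asking whether one tangent line of each power determines all the tangent lines of $\cR(P,Q)$. In statistical terms, does the equal-prior Bayes error, as a function of the sample size, determine a binary experiment in the sense of Blackwell \cite{Bla53}?

\paragraph{Our Contributions.}
\begin{enumerate}
\item We solve the problem for finite alphabets. Unless the losses are $1-(1-\tau)^m$, they determine the region up to swapping $P$ and $Q$ (Theorem~\ref{thm:finite}). No genericity is assumed, and the alphabet size need not be known.
\item We prove the same on general sample spaces for pairs whose log-likelihood ratio is smooth or lattice and has all exponential moments (Theorem~\ref{thm:light}). No bounded range of exponential moments is enough. Without the moment condition, a continuum of different regions can have the same losses (Proposition~\ref{prop:twins}).
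\item We find information that survives without moment conditions. For smooth or lattice pairs, the losses determine the largest $\delta$ for which there is $(0,\delta)$-mode collapse or augmentation (Theorem~\ref{thm:dropped}). For smooth, mutually absolutely continuous pairs, the $0$-$1$ and cross-entropy losses together determine the region up to the swap (Theorem~\ref{thm:js}).
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:curve} sets up the problem, and Section~\ref{sec:examples} gives examples of non-uniqueness. The uniqueness theorems are stated in Section~\ref{sec:theory} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:discussion} lists what remains open.

\section{The packing curve: Losses at every degree of packing}
\label{sec:curve}

Let $p$ and $q$ be densities of $P$ and $Q$ with respect to a common measure. Define a measure $\nu$ on $\R$ and its Laplace transform, the \emph{Hellinger transform} of the pair, by
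\[
\nu(B)=Q\big(pq>0,\ \log(p/q)\in B\big),\qquad H(s)=\int e^{sx}\,\nu(dx).
\]
The transform converges at least for $0\le\re s\le1$. For $\sigma\in\{0,1\}$ we write $\nu_\sigma(dx)=e^{\sigma x}\nu(dx)$. Thus $\nu_0$ and $\nu_1$ describe the finite values of the log-likelihood ratio under $Q$ and under $P$. We take the region to be closed. By the Neyman--Pearson lemma, its upper supporting line of slope $t>0$ has intercept $1-\int\min(t,e^x)\,\nu(dx)$. Hence $\cR(P,Q)$, $\nu$ and $H$ determine one another.

The \emph{packing curve} is the sequence $\TV(P^m,Q^m)$, $m\ge1$. We work with its complement
\begin{equation}\label{eq:r}
r_m\;\triangleq\;1-\TV(P^m,Q^m)\;=\;\int\min(1,e^x)\,\nu^{*m}(dx).
\end{equation}
Put $\omega(s)=1/(s(1-s))$. By residues, $\min(1,e^x)=\frac1{2\pi i}\int_{\re s=1/2}e^{sx}\omega(s)\,ds$, and so
\begin{equation}\label{eq:mellin}
r_m=\frac1{2\pi i}\int_{\re s=1/2}H(s)^m\,\omega(s)\,ds .
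\end{equation}
Swapping $P$ and $Q$ preserves $r_m$. It replaces $H(s)$ by $H(1-s)$ and reflects the region by $(\varepsilon,\delta)\mapsto(1-\delta,1-\varepsilon)$.

\begin{definition}
Two pairs $(P,Q)$ and $(\tilde P,\tilde Q)$, possibly on different spaces, are \emph{twins} if $\TV(P^m,Q^m)=\TV(\tilde P^m,\tilde Q^m)$ for all sufficiently large $m$. They are \emph{equivalent} if $\cR(\tilde P,\tilde Q)$ equals $\cR(P,Q)$ or $\cR(Q,P)$.
\end{definition}

A tilde always refers to the second pair. The \emph{dropped mass} of a pair is
\[
\delta_0\;\triangleq\;\max\{P(q=0),\,Q(p=0)\}\;=\;1-\min\{H(0),H(1)\}.
\]
It is the largest $\delta$ for which the pair has $(0,\delta)$-mode collapse or augmentation, and it is zero if there is no such $\delta$. Call the pair \emph{two-sided} if $\nu$ charges both $(-\infty,0)$ and $(0,\infty)$, and \emph{one-sided} otherwise. By \eqref{eq:r}, a pair is one-sided exactly when $\delta_0=\tau$.

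\begin{remark}\label{rem:onesided}
A one-sided pair has $r_m=(1-\tau)^m$ for all $m$. A two-sided pair has $r_{2m}>r_m^2$ for all $m$. In particular, a twin of a two-sided pair is two-sided.
\end{remark}

Indeed, $\min(1,e^{x+y})\ge\min(1,e^x)\min(1,e^y)$, with strict inequality exactly when $xy<0$. So the one-sided pairs are those that attain the upper bound $1-(1-\tau)^m$ of \cite{LKFO}, and packing reveals nothing further about them.

\section{Examples}
\label{sec:examples}

Two-sided pairs can also be indistinguishable at every degree of packing. Below, ${\rm Exp}(\gamma)$ is the exponential law of rate $\gamma$.

\begin{propo}\label{prop:twins}
\textup{(a)} For $1/2<\gamma<1$, the following two pairs have the same packing curve:
\begin{align*}
P&={\rm Bin}(2,\gamma), & Q&={\rm Bin}(2,1-\gamma),\\
\tilde P&={\rm Exp}(1-\gamma)\otimes{\rm Exp}(\gamma), & \tilde Q&={\rm Exp}(\gamma)\otimes{\rm Exp}(1-\gamma).
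\end{align*}
\textup{(b)} There is a continuum of pairwise inequivalent, mutually absolutely continuous pairs with a common packing curve. For each of them, $\nu$ has a nonzero absolutely continuous part.
\end{propo}

For $\gamma=2/3$, the first region in (a) is a polygon that leaves the origin with slope $4$. The second has boundary $\delta=2\sqrt{\varepsilon/3}$ for $\varepsilon\le1/3$, with infinite slope at the origin. A steep initial slope is the signature of mode collapse in \cite{LKFO}, yet no degree of packing distinguishes these two pairs. For general $\gamma$, the transform $\tilde H(s)$ is finite for $|s-\frac12|<1/(4\gamma-2)$. This interval exhausts $\R$ as $\gamma\downarrow1/2$.

\begin{proof}
(a) Let $B=\Pr({\rm Bin}(2m-1,\gamma)\ge m)$. In the first pair, $m$ samples amount to $2m$ coin tosses, and any test that follows a strict majority is optimal. The majority of the first $2m-1$ tosses is such a test, so the distance is $2B-1$.

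In the second pair, the log-likelihood ratio of the samples $(X_i,Y_i)_{i\le m}$ is $(2\gamma-1)\sum_i(X_i-Y_i)$. The optimal test therefore asks which of two independent Poisson processes, of rates $\gamma$ and $1-\gamma$, is the first to have $m$ arrivals. That is decided by the majority of the first $2m-1$ arrivals of the merged process. The distance is again $2B-1$.

(b) Let $f(w)=1-w/\big(3(w+\frac12)(w+2)\big)$, and for $1\le c\le3/2$ put $H_c(s)=f\big(\frac{s}{c(1-s)}\big)$. Partial fractions give
\[
H_c(s)=\frac{(3-2c)(3c-2)}{3(2-c)(2c-1)}+\frac{B_1}{s+\frac c{2-c}}+\frac{B_2}{\frac{2c}{2c-1}-s}.
\]
Here $B_1,B_2>0$, because $s(1-s)<0$ at both poles. So $H_c$ is the Laplace transform of a positive measure $\nu$, made of a multiple of the point mass at $0$ and an exponential density on each half-line. Since $H_c(0)=H_c(1)=1$, we may take $(P,Q)=(\nu_1,\nu_0)$.

The substitution $w=s/(c(1-s))$ turns \eqref{eq:mellin} into
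\[
r_m=\frac1{2\pi i}\oint_{|w|=1/c}f(w)^m\,\frac{dw}w .
\]
This does not depend on $c$, as $f$ is holomorphic for $1/2<|w|<2$. Finally, $f(1/w)=f(w)$, so the swap replaces $c$ by $1/c$. Comparing poles shows that the pairs are inequivalent.
\end{proof}

\section{Theoretical analyses of the packing curve}
\label{sec:theory}

\subsection{Finite alphabets}

\noindent{\bf Intuition via a toy example.}
Take $P=(\frac12,\frac12)$ and $Q=(\frac14,\frac34)$, with log-likelihood ratios $\log2$ and $-\log\frac32$. Then
\[
r_1=\frac34,\qquad r_5=\frac{568}{4^5},\qquad r_6=\frac{2102}{4^6},\qquad r_7=\frac{7703}{4^7},\qquad r_8=\frac{30539}{4^8}.
\]
Modulo $5$, these numbers are $2,2,2,2,4$. The reason is that, modulo a prime $\ell$, a pack of $\ell$ samples acts like one sample whose log-likelihood ratio is multiplied by $\ell$. A further $m$ samples cannot overturn its verdict until $m\log2>\ell\log\frac32$. For $\ell=5$ this first happens at $m=3$. The place where the pattern breaks thus measures a ratio of log-likelihood ratios. The terms just after the break carry much more information, enough to recover the whole pair.

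\begin{thm}\label{thm:finite}
Let $(P,Q)$ and $(\tilde P,\tilde Q)$ be twins, each on a finite alphabet. Then either they are equivalent, or both are one-sided and have the packing curve $1-(1-\tau)^m$.
\end{thm}

By Proposition~\ref{prop:twins}(a), it is not enough that one of the two alphabets is finite.

\subsection{General sample spaces}

\begin{definition}
A pair is \emph{smooth} if $\nu$ satisfies Cram\'er's condition, $\limsup_{|t|\to\infty}|H(it)|<H(0)$. It is \emph{lattice} if $\nu$ is carried by a set $x_0+d\Z$. It is \emph{regular} if it is smooth or lattice.
\end{definition}

A pair is smooth whenever $\nu$ has a nonzero absolutely continuous part, as happens for two different nondegenerate Gaussians. Two Poisson laws form a lattice pair. Most pairs on three or more letters are not regular, so Theorem~\ref{thm:finite} is not a special case of the next result.

\begin{thm}\label{thm:light}
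Let $(P,Q)$ and $(\tilde P,\tilde Q)$ be regular two-sided twins. If $H(s)$ and $\tilde H(s)$ are finite for all real $s$, then the pairs are equivalent.
\end{thm}

Proposition~\ref{prop:twins}(a) shows that finiteness on a prescribed bounded interval would not suffice, even if one of the two transforms is finite everywhere. It also shows that the curve cannot tell a finite slope at the origin from an infinite one. The curve does, however, detect modes that are missing altogether.

\begin{thm}\label{thm:dropped}
Regular twins have the same dropped mass $\delta_0$.
\end{thm}

In particular, among regular pairs the packing curve decides whether $P$ and $Q$ are mutually absolutely continuous. By Theorem~\ref{thm:finite}, twins on finite alphabets also have the same dropped mass.

\bigskip\noindent{\bf Jensen-Shannon divergence.}
With the cross-entropy loss, a packed discriminator sees the Jensen-Shannon divergence $\JS(P^m,Q^m)$. This second curve removes the ambiguity found in Proposition~\ref{prop:twins}(b).

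\begin{thm}\label{thm:js}
Let $(P,Q)$ and $(\tilde P,\tilde Q)$ be smooth twins, each mutually absolutely continuous. If also $\JS(P^m,Q^m)=\JS(\tilde P^m,\tilde Q^m)$ for all sufficiently large $m$, then the pairs are equivalent.
\end{thm}

\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:finite}}

We first isolate the sequences that appear just after the break in the toy example. A \emph{shape} is a finite sum $g(z)=\sum_\xi g_\xi z^\xi$ with real exponents $\xi\ge0$, positive coefficients and constant term $1$. An \emph{edge} is a pair $(g,b)$ of a shape and a number $b>0$. For $\varphi\in[0,1)$ and $j\in\Z$, put
\[
E^\varphi_{g,b}(j;\mu)=\sum_{\xi<j+\varphi}b^{\,j-\xi}\,[z^\xi]\,g^{\mu+j}.
\]
Here $[z^\xi]$ extracts a coefficient, and the power is expanded by the binomial series in $g-1$. The sum has finitely many nonzero terms, is a polynomial in the indeterminate $\mu$, and vanishes for $j<0$.

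\begin{lemma}\label{lem:indep}
Let $(g_i,b_i)$, $1\le i\le N$, be distinct edges. There is an integer $J$ such that, for every $\varphi\in[0,1)$, the matrix $\big(E^\varphi_{g_i,b_i}(j;\mu)\big)_{1\le i\le N,\ 0\le j\le J}$ has rank $N$ over $\R(\mu)$.
\end{lemma}

\begin{proof}
Suppose that for each $J$ the rank is smaller at some $\varphi_J$, and pass to a monotone subsequence of $(\varphi_J)$. For each $j$, only finitely many exponents $\xi$ matter. On these, the condition $\xi-j<\varphi_J$ eventually becomes $\xi-j\in L$, where $L$ is a fixed half-line with $(-\infty,0)\subseteq L\subseteq(-\infty,1)$. All $N\times N$ minors of the limiting infinite matrix vanish. So there are real polynomials $c_i$, not all zero, with
\[
\sum_i c_i(\mu)\sum_{\xi:\ \xi-j\in L}b_i^{\,j-\xi}\,[z^\xi]\,g_i^{\mu+j}=0\qquad\text{for all }j\in\Z .
\]
Discard the indices with $c_i=0$.

Fix an integer $k\ge1$ and a number $0<z<\min_i 1/b_i$. Set $\mu=k-j$, multiply by $z^j$ and sum over $j$. This gives
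\begin{equation}\label{eq:dominant}
\sum_i g_i(z)^kA_i(k)=0,\qquad A_i(k)=\E\sum_{j:\ Y_k-j\in L}c_i(k-j)\,(b_iz)^{j-Y_k}.
\end{equation}
In the $i$-th term, $Y_k$ is a sum of $k$ independent steps that take the value $\xi$ with probability $(g_i)_\xi z^\xi/g_i(z)$. Each $A_i(k)$ grows at most polynomially in $k$.

Among the distinct shapes that occur, one, say $g$, is strictly larger than the others at all small $z>0$. Take $z$ in that range, and so small that the mean step $y=zg'(z)/g(z)$ is less than $1$. Let $D$ be the largest degree of a $c_i$ with $g_i=g$, and let $c_i^*$ be the coefficient of $\mu^D$ in such a $c_i$. We compute the limit of $k^{-D}A_i(k)$ for these indices.

Write $t=j-Y_k$, so that $t>-1$ in \eqref{eq:dominant}. Since $Y_k/k$ is bounded,
\[
\big|k^{-D}c_i(k-j)-c_i^*(1-y)^D\big|\le C(1+|t|)^D\big(|Y_k/k-y|+1/k\big).
\]
By the law of large numbers, we may therefore replace $k^{-D}c_i(k-j)$ by $c_i^*(1-y)^D$. With $\lambda=b_iz$, the remaining sum over $j$ is $\lambda^{t(Y_k)}/(1-\lambda)$, where $t(\xi)=\min\{j-\xi:\ \xi-j\in L\}$. The function $t(\xi)$ is bounded and $1$-periodic, with one discontinuity per period.

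Let $\Gamma\subseteq\R/\Z$ be the closed subgroup generated by the exponents of $g$. Because $0$ is a possible step, each Fourier coefficient of the step law modulo $1$ either has modulus less than $1$ or belongs to a character that is trivial on $\Gamma$. So $Y_k$ modulo $1$ converges in law to the uniform distribution on $\Gamma$. Whether $\Gamma$ is finite or the whole circle, it follows that
\[
k^{-D}A_i(k)\to c_i^*(1-y)^D\,I(b_iz),\qquad I(\lambda)=\frac1{1-\lambda}\int_\Gamma\lambda^{t(\xi)}\,d\xi .
\]
Dividing \eqref{eq:dominant} by $k^Dg(z)^k$ now gives $\sum_{i:\,g_i=g}c_i^*I(b_iz)=0$ for all small $z>0$.

The numbers $b_i$ in this sum are distinct. Let $b$ be the largest one with $c_i^*\ne0$. Since $I$ is real analytic on $(0,1)$, the identity persists for $0<z<1/b$. As $z\uparrow1/b$, exactly one of its terms is unbounded, a contradiction.
\end{proof}

We turn to the theorem. By Remark~\ref{rem:onesided}, we may assume that both pairs are two-sided. If both are lattice, we apply Theorem~\ref{thm:light}, whose proof is independent of this subsection. So assume that one of them is not lattice.

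\bigskip\noindent{\bf Step 1: the four edges of a pair.}
Let $x_+>0$ and $x_-<0$ be the largest and smallest atoms of $\nu$. For a sign $\kappa=\pm$ and for $\sigma\in\{0,1\}$, put
\[
b_{\kappa\sigma}=\nu_\sigma(\{x_\kappa\}),\qquad
g_\kappa(z)=\sum_x\nu(\{x\})\,b_{\kappa0}^{-x/x_\kappa}\,z^{1-x/x_\kappa}.
\]
Each $(g_\kappa,b_{\kappa\sigma})$ is an edge. Since $b_{\kappa1}=e^{x_\kappa}b_{\kappa0}$, we have
\begin{equation}\label{eq:atoms}
\nu_\sigma^{*m}(\{tx_\kappa\})=b_{\kappa\sigma}^{\,t}\,[z^{m-t}]\,g_\kappa^m\qquad(t\in\R).
\end{equation}
The tail $T_{\kappa\sigma}(m,t)=\nu_\sigma^{*m}(\{x:\ x/x_\kappa>t\})$ vanishes for $m\le t$. If $t>0$, $M=\lceil t\rceil$ and $j\ge0$, then \eqref{eq:atoms} gives
\begin{equation}\label{eq:tail}
T_{\kappa\sigma}(M+j,t)=b_{\kappa\sigma}^M\,E^{M-t}_{g_\kappa,b_{\kappa\sigma}}(j;M).
\end{equation}
For any edge $(g,b)$, let $N(g,b)$ be the sum of the signs $\kappa(-1)^\sigma$ over those $(\kappa,\sigma)$ with $(g_\kappa,b_{\kappa\sigma})=(g,b)$. Steps 2--4 prove the following claim.
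\begin{equation}\label{eq:claim}
\text{For some }g\in\{g_+,g_-,\tilde g_+,\tilde g_-\},\quad N(g,b)=\tilde N(g,b)\text{ for all }b>0.
\end{equation}

\bigskip\noindent{\bf Step 2: a congruence.}
Let $A_0\subset\R$ be the ring generated by the masses of the atoms of $\nu_0,\nu_1,\tilde\nu_0,\tilde\nu_1$. Let $\ell$ be a prime and $n\ge1$. Write $q_x=\nu_0^{*n}(\{x\})$ and $p_x=\nu_1^{*n}(\{x\})=e^xq_x$. By the multinomial theorem, $\nu_0^{*n\ell}$ is congruent modulo $\ell A_0$ to the measure with mass $q_x^\ell$ at $\ell x$. The same holds for $\nu_1^{*n\ell}$ with $p_x^\ell$. As $r_m=\nu_0^{*m}([0,\infty))+\nu_1^{*m}((-\infty,0))$, we obtain
\[
r_{n\ell+m}\equiv\sum_x\Big(q_x^\ell\,\nu_0^{*m}\big([-\ell x,\infty)\big)+p_x^\ell\,\nu_1^{*m}\big((-\infty,-\ell x)\big)\Big)\pmod{\ell A_0}.
\]
The point $-\ell x$ may be assigned to either half-line, because $q_x^\ell\nu_0^{*m}(\{-\ell x\})=p_x^\ell\nu_1^{*m}(\{-\ell x\})$. The term with $x=0$ is $q_0^\ell r_m$. In every other term, write the half-line containing $0$ as the complement of a tail. The result is
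\begin{equation}\label{eq:congruence}
r_{n\ell+m}\equiv B(m)+\sum_{\kappa,\sigma}\kappa(-1)^\sigma\sum_{t>0}\nu_\sigma^{*n}(\{-tx_\kappa\})^\ell\;T_{\kappa\sigma}(m,\ell t)\pmod{\ell A_0}.
\end{equation}
Here $B(m)$ is a linear combination of $r_m$, $H(0)^m$ and $H(1)^m$, with coefficients in $A_0$ that do not depend on $m$.

\bigskip\noindent{\bf Step 3: the choice of $n$ and $\ell$.}
Apply Lemma~\ref{lem:indep} to the distinct edges of the two pairs, of which there are at most eight. With the resulting $J$, only finitely many matrices occur as $\varphi$ varies. Choose a nonzero maximal minor of each. Let $\Delta(\mu)$ be the product of these minors, and let $d$ be its degree.

Let $\theta_n$ be the smallest $t>0$ such that, for some $\kappa$, either $-tx_\kappa$ is an atom of $\nu^{*n}$ or $-t\tilde x_\kappa$ is an atom of $\tilde\nu^{*n}$. A closed additive semigroup of reals with elements of both signs is a group. So the finite sums of atoms of the non-lattice pair are dense in $\R$, and $\inf_n\theta_n=0$. Fix $n_0,\dots,n_d$ such that the numbers $\theta_{n_i}$ are distinct and lie in $(0,1)$.

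Next consider the vectors
\[
V_m=\big(r_m,\,H(0)^m,\,H(1)^m,\,\tilde r_m,\,\tilde H(0)^m,\,\tilde H(1)^m\big)\in A_0^6 .
\]
Choose among them a basis of their real span, with indices at most $m_0$, and a nonzero maximal minor $\Delta_0$ of that basis. By Cramer's rule, every $V_m$ is a combination of the basis vectors with coefficients in $A_0[1/\Delta_0]$.

Let $A\subset\R$ be the ring obtained from $A_0$ by adjoining
\begin{itemize}
\item the coefficients of the entries of the finitely many matrices above;
\item the inverses of $\Delta_0$ and of the leading coefficient of $\Delta$;
\item the inverses of the masses of all atoms of $\nu_\sigma^{*n}$ and $\tilde\nu_\sigma^{*n}$, for $\sigma\in\{0,1\}$ and $n\in\{1,n_0,\dots,n_d\}$.
\end{itemize}
This ring is finitely generated, so by the Nullstellensatz it has a homomorphism to a number field. The images of its generators are integral away from finitely many primes. Hence, for every large prime $\ell$, there is a homomorphism from $A$ to a field $F$ of characteristic $\ell$. Fix one, with $\ell>8$ so large that the following hold for $n\in\{n_0,\dots,n_d\}$:
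\begin{itemize}
\item[(i)] $\ell\theta_n\ge m_0$;
\item[(ii)] for either pair, every $t>\theta_n$ with a nonzero coefficient in \eqref{eq:congruence} satisfies $\ell(t-\theta_n)\ge J+1$;
\item[(iii)] the $d+1$ integers $\lceil\ell\theta_n\rceil$ are distinct modulo $\ell$.
\end{itemize}
The image of $\Delta$ has at most $d$ roots in $F$. By (iii), we can fix $n\in\{n_0,\dots,n_d\}$ such that $\theta=\theta_n$ and $M=\lceil\ell\theta\rceil$ satisfy $\Delta(M)\ne0$ in $F$. We take $\ell$ large enough from the start that $r_m=\tilde r_m$ for all $m\ge\ell$.

\bigskip\noindent{\bf Step 4: proof of the claim.}
Subtract the congruences \eqref{eq:congruence} for the two pairs, and map the result to $F$. The left sides cancel. For $m\le m_0$, all the tails vanish by (i), so $B(m)=\tilde B(m)$ in $F$. But $B(m)-\tilde B(m)$ is a fixed linear form in $V_m$. It vanishes in $F$ on the basis vectors, and therefore for every $m$.

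Now take $m=M+j$ with $0\le j\le J$. By (ii), only $t=\theta$ contributes. By \eqref{eq:atoms} and \eqref{eq:tail},
\[
\sum_{(g,b)}\big(N(g,b)-\tilde N(g,b)\big)\,W(g,b)^\ell\,b^M\,E^{M-\ell\theta}_{g,b}(j;M)=0\quad\text{in }F,\qquad 0\le j\le J .
\]
The sum is over the distinct edges of the two pairs, and $W(g,b)=b^{-\theta}[z^{n+\theta}]g^n$. Since $\Delta(M)\ne0$, the rows of the matrix remain independent over $F$. So every coefficient $(N-\tilde N)W^\ell b^M$ is zero in $F$.

By the definition of $\theta$, one of the four shapes $g$ has $[z^{n+\theta}]g^n>0$. For the edges with this shape, both $W(g,b)$ and $b$ are masses that were inverted in $A$. Hence $\ell$ divides $N(g,b)-\tilde N(g,b)$. This integer has absolute value at most $8$, so it is zero. This proves \eqref{eq:claim}.

\bigskip\noindent{\bf Step 5: from edges to the pair.}
Put $G_\kappa(y)=e^yg_\kappa(e^{-y})$, and let $I_\kappa$ be the interval with endpoints $\log b_{\kappa0}$ and $\log b_{\kappa1}$. The definitions give
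\begin{equation}\label{eq:HG}
H(s)=G_\kappa\big((1-s)\log b_{\kappa0}+s\log b_{\kappa1}\big).
\end{equation}
So $(g_\kappa,I_\kappa)$ determines $H$ up to $s\mapsto1-s$. It suffices to find a shape and an interval common to the two pairs.

The sign $\kappa(-1)^\sigma$ is positive at the left endpoint of $I_\kappa$ and negative at the right endpoint. Thus \eqref{eq:claim} says that
\begin{equation}\label{eq:intervals}
\sum_{\kappa:\ g_\kappa=g}\mathbf 1_{I_\kappa}=\sum_{\kappa:\ \tilde g_\kappa=g}\mathbf 1_{\tilde I_\kappa}\qquad\text{almost everywhere}.
\end{equation}
One side is nonzero, so $g$ occurs in both pairs. Let $G(y)=e^yg(e^{-y})$.

Suppose that $g_+=g_-$. By \eqref{eq:HG}, the decreasing affine map from $I_+$ onto $I_-$ preserves $G$. It preserves the sublevel sets of $G$, which are bounded intervals, so it is a reflection. Conversely, suppose that $G$ has an axis of symmetry. Then so does $H$, whence $x_-=-x_+$ and the functions $G_+$ and $G_-$ are translates of each other. Both are asymptotic to $e^y$ at $+\infty$, so they are equal. The same reasoning applies to the second pair.

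Consequently, if $G$ has no axis of symmetry, each side of \eqref{eq:intervals} has one term, and the two intervals coincide. If $G$ has an axis, take it as the origin. Each side then consists of an interval $[-y_1,y_2]$ and its mirror image. Integrating $1$ and $y^2$ against \eqref{eq:intervals} shows that $y_1+y_2>0$ and $y_1^3+y_2^3$ are the same for both pairs. These two numbers determine $\{y_1,y_2\}$, so the pairs again share an interval. \qed

\subsection{Proof of Theorem~\ref{thm:light}}

We begin with a lemma that is also used for the remaining two theorems. A two-sided pair \emph{has a saddle} if $H$ is finite near a real point $s_0$ with $H'(s_0)=0$. Put $\rho=H(s_0)$, and define an analytic function $s(v)$ near $v=0$ by
\[
H(s(v))=\rho\,e^{v^2/2},\qquad s(0)=s_0,\qquad s'(0)>0 .
\]
Let $h$ be the largest positive number such that $\nu$ is carried by $h\Z$, and let $h=0$ if there is none. Put
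\[
w(s)=\frac{\sinh(hs/2)}{\sinh(h(1-s)/2)}\quad\text{if }h>0,\qquad w(s)=\frac s{1-s}\quad\text{if }h=0 .
\]
The function $K(v)=\log|w(s(v))/w(s(-v))|$ is odd and real analytic near $0$. This remains true when $s_0\in\{0,1\}$, since the simple zeros or poles cancel.

\begin{lemma}\label{lem:saddle}
If a regular pair has a saddle $s_0\in(0,1)$, then $r_m=O(\rho^mm^{-1/2})$ and $\limsup r_m^{1/m}=\rho$. If two regular twins have saddles, anywhere on $\R$, then $\rho=\tilde\rho$ and, near $v=0$,
\begin{equation}\label{eq:ratio}
\frac{w(s(v))}{w(s(-v))}=\frac{\tilde w(\tilde s(v))}{\tilde w(\tilde s(-v))}.
\end{equation}
\end{lemma}

\begin{proof}
Move the contour in \eqref{eq:mellin} to $\re s=s_0$. If $s_0\in\{0,1\}$, indent it into the strip $0<\re s<1$. The shift adds the residue term $H(0)^m$ if $s_0<0$, and $H(1)^m$ if $s_0>1$.

The function $t\mapsto H(s_0+it)/\rho$ is the characteristic function of a measure with the same null sets as $\nu$. Cram\'er's condition depends only on the null sets. Indeed, it fails exactly when $e^{i(t_nx-\vartheta_n)}\to1$ in measure for some $|t_n|\to\infty$ and some phases $\vartheta_n$.

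In the smooth case, put $\Lambda=\{0\}$ and $x_0=0$. In the lattice case, take $d$ maximal and put $\Lambda=(2\pi/d)\Z$. In both cases, $H(s+it)=e^{itx_0}H(s)$ for $t\in\Lambda$. Moreover, $|H(s_0+it)|$ stays below a constant smaller than $\rho$ when $t$ is kept at a fixed distance from $\Lambda$.

Up to terms exponentially smaller than $\rho^m$, only neighborhoods of the points $s_0+it$ with $t\in\Lambda$ therefore contribute. In each, substitute $s=s(v)+it$ and deform the contour to a segment of the imaginary $v$-axis. The contribution is
\[
\rho^me^{imtx_0}\,\frac1{2\pi i}\int e^{mv^2/2}\phi_t(v)\,dv,\qquad \phi_t(v)=\omega(s(v)+it)\,s'(v).
\]
If $s_0\in\{0,1\}$, then $\phi_0$ has polar part $\pm1/v$, which contributes $\rho^m/2$ on the indented segment. We remove this part from $\phi_0$. All the $\phi_t$ are then holomorphic on a fixed disc, where they are $O(1/(1+t^2))$. Expanding them in Taylor series gives, for every $N$,
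\begin{equation}\label{eq:expansion}
r_m=R_m+\rho^m\Big(\sum_{k<N}c_k(m)\,m^{-k-1/2}+O(m^{-N-1/2})\Big),
\end{equation}
where
\[
c_k(m)=\frac{(-1)^k}{2^kk!\sqrt{2\pi}}\sum_{t\in\Lambda}e^{imtx_0}\phi_t^{(2k)}(0),\qquad
R_m=\begin{cases}0&s_0\in(0,1),\\ \rho^m/2&s_0\in\{0,1\},\\ \min\{H(0),H(1)\}^m&s_0\notin[0,1].\end{cases}
\]

Taking the Ces\`aro mean of $c_k(m)$ over $m$ retains those $t\in\Lambda$ with $tx_0\in2\pi\Z$. They form the group $(2\pi/h)\Z$ if $h>0$, and $\{0\}$ if $h=0$. The sum of $\omega(s+it)$ over this group is $w'(s)/w(s)$, by the partial fraction expansion of $\coth$. The even part of $\frac d{dv}\log w(s(v))$ is $K'/2$. Hence
\begin{equation}\label{eq:mean}
\text{the mean of }c_k\text{ is }\ \frac{(-1)^k}{2^{k+1}k!\sqrt{2\pi}}\,K^{(2k+1)}(0).
\end{equation}
If $s_0\notin\{0,1\}$, then $K'(0)\ne0$, so $c_0(m)$ does not tend to zero. This proves the first assertion.

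Let $\chi=\limsup r_m^{1/m}$. In the three cases that define $R_m$, the ratio $r_m/\chi^m$ tends to $0$, $1/2$ and $1$ respectively. So the tail of the sequence $(r_m)$ determines which case holds, and it determines $R_m$. It also determines $\rho$, which is $\chi$ in the first two cases and $\limsup|r_m-R_m|^{1/m}$ in the third.

An almost periodic sequence that tends to zero vanishes identically. By \eqref{eq:expansion} and induction on $k$, twins therefore have the same sequences $c_k$. By \eqref{eq:mean}, $K=\tilde K$. This is \eqref{eq:ratio} up to sign. At $v=0$, both sides equal $-1$ in the second case and $1$ otherwise.
\end{proof}

Under the hypotheses of the theorem, $H$ is entire. On $\R$ it is strictly convex and tends to $+\infty$ at both ends. So both pairs have saddles, and \eqref{eq:ratio} holds. We must separate the numerator of that identity from its denominator.

\bigskip\noindent{\bf Step 1: inverse branches.}
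For $h>0$ we have $w(s)=e^{h/2}(e^{hs}-1)/(e^h-e^{hs})$. Thus, for every $h\ge0$, the map $w$ is a covering of
\[
\Omega=(\C\cup\{\infty\})\setminus\{-e^{h/2},-e^{-h/2}\}
\]
by $\C$, and $H=f\circ w$ with $f$ holomorphic on $\Omega$. We have $f(0)=H(0)$ and $f(\infty)=H(1)$. The function $f$ is unbounded near each of the one or two punctures of $\Omega$. Swapping $P$ and $Q$ replaces $f(w)$ by $f(1/w)$.

A \emph{branch} is a germ of a local inverse of $f$ or of $\tilde f$ at a base point $u\in\C$. Gross's star theorem \cite[Ch.~XI]{Nev70} states that a germ of the inverse of a nonconstant entire function continues analytically along almost every ray from its base point. Since $w$ is a covering, branches have this property too. A finite union of null sets of directions is null, so approximating a path by successive short segments gives the following.
\begin{itemize}
\item[$(*)$] Finitely many branches with a common base point can be continued together along paths arbitrarily close to any given path from that point.
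\end{itemize}
A branch that already continues along the given path yields the same function along a sufficiently close path, at a nearby base point.

For real $u>\rho$, let $s_-(u)<s_+(u)$ be the real solutions of $H(s)=u$. Put $a=w\circ s_-$ and $b=w\circ s_+$. Let $T_0=(a,b,\tilde a,\tilde b)$, and let $\cT$ be the set of all quadruples of branches obtained from $T_0$ by analytic continuation. We use the same letters for the entries of any member of $\cT$. By \eqref{eq:ratio}, every member satisfies
\begin{equation}\label{eq:quad}
a/b=\tilde a/\tilde b,\qquad a\ne b,\qquad \tilde a\ne\tilde b
\end{equation}
as germs. A small loop around $\rho$ replaces $v$ by $-v$. So $\cT$ is closed under the \emph{flip} $(a,b,\tilde a,\tilde b)\mapsto(b,a,\tilde b,\tilde a)$.

\bigskip\noindent{\bf Step 2: orders.}
Fix a real number $u_*>\rho$. If $f(0)=u_*$, then $s_0\ne0$, so $0$ is not a critical point of $f$. In that case let $\alpha$ be the local inverse with $\alpha(u_*)=0$. Likewise, if $f(\infty)=u_*$, let $\beta$ be the local inverse with $\beta(u_*)=\infty$. For branches based near $u_*$, put $\ord\alpha=1$ and $\ord\beta=-1$, and give every other branch order $0$.

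For $u$ near $u_*$, all solutions of $f(w)=u$ other than $\alpha(u)$ and $\beta(u)$ lie in a fixed annulus $1/C\le|w|\le C$. So every branch $a$ at $u\neq u_*$ has $|a(u)|$ comparable to $|u-u_*|^{\ord a}$, with uniform constants. By \eqref{eq:quad}, all members of $\cT$ based in a sufficiently small punctured disc $D^*$ around $u_*$ satisfy
\begin{equation}\label{eq:orders}
\ord a-\ord b=\ord\tilde a-\ord\tilde b .
\end{equation}

\bigskip\noindent{\bf Step 3: matching the branches.}
Say that one entry \emph{determines} another if any two members of $\cT$ that agree in the first entry also agree in the second. We show that, after suitable swaps, $a$ and $\tilde a$ determine each other, and that for some $u_*$ the quadruple $T_0$ has $a=\alpha$ and $\tilde a=\tilde\alpha$.

\medskip\noindent\emph{Case 1: $H(0)\ne H(1)$ and $\tilde H(0)\ne\tilde H(1)$.}
After a swap, $H(0)>H(1)$. Take $u_*=H(0)$. Then $s_-(u_*)=0$, so $T_0$ has $a=\alpha$ and $\ord b=0$. By \eqref{eq:orders}, $u_*$ is one of $\tilde H(0)$ and $\tilde H(1)$. After swapping the second pair if necessary, $u_*=\tilde H(0)$.

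Only the orders $0$ and $1$ now occur. So \eqref{eq:quad} and \eqref{eq:orders} show that, over $D^*$, we have $a=\alpha$ if and only if $\tilde a=\tilde\alpha$. By $(*)$, two members of $\cT$ with a common base point can be continued together until the first becomes $T_0$ over $D^*$. Hence, if they share one of $a$ and $\tilde a$, they share both.

\medskip\noindent\emph{Case 2: one pair, say the first, has $H(0)=H(1)$.}
Take $u_*=H(0)$, which exceeds $\rho$. Then $T_0$ has $(a,b)=(\alpha,\beta)$. By \eqref{eq:orders}, $\tilde H(0)=\tilde H(1)=u_*$ and $T_0=(\alpha,\beta,\tilde\alpha,\tilde\beta)$.

We first note that two members of $\cT$ that share $a$ must share $\tilde a$ or $\tilde b$. To see this, continue them together until the first is $T_0$ over $D^*$. The second then has $a=\alpha$, so both sides of \eqref{eq:orders} are at least $1$. This forces $\tilde a=\tilde\alpha$ or $\tilde b=\tilde\beta$.

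It follows that $a$ determines $\tilde a$, or $a$ determines $\tilde b$. If not, there are $T_1,T_2$ that share $a$ but not $\tilde a$, and $T_3,T_4$ that share $a$ but not $\tilde b$. By $(*)$, we may continue $T_1,T_2$ and assume that $T_1=T_3$. Then $T_2$ shares $\tilde b$ with $T_1$, and $T_4$ shares $\tilde a$ with $T_1$. So $T_2$ and $T_4$ share $a$ but neither $\tilde a$ nor $\tilde b$, a contradiction.

Swapping the second pair replaces $(\tilde a,\tilde b)$ by $(1/\tilde b,1/\tilde a)$. We may therefore assume that $a$ determines $\tilde a$. The same argument with the roles of the pairs exchanged shows that $\tilde a$ determines $a$, or $\tilde a$ determines $b$. In the latter case $a$ determines $b$, and the flip shows that $b$ determines $a$. So $\tilde a$ determines $a$ in both cases.

\bigskip\noindent{\bf Step 4: the matching is the identity.}
Consider the analytic curve $\{f(w)=\tilde f(\tilde w)\}\subset\Omega\times\tilde\Omega$. Let $Y$ be the irreducible component containing the points $(a(u),\tilde a(u))$ of $T_0$. Remove from $Y$ the discrete set where $f$ or $\tilde f$ is critical. What remains is a connected Riemann surface with local coordinate $u$, whose points are the continuations of $(a,\tilde a)$.

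Take two such continuations with the same base point. By applying $(*)$ twice, we can extend both to members of $\cT$ at a common nearby base point. So Step 3 shows that both coordinate projections are injective off the discrete set. They are open maps on the normalization of $Y$, hence injective on all of it. Thus $Y$ is the graph of an injective meromorphic function $\psi$ on an open set $U\subseteq\Omega$, and $\tilde f\circ\psi=f$.

Since $Y$ is closed in $\Omega\times\tilde\Omega$, the value $\psi(w)$ approaches the punctures of $\tilde\Omega$ whenever $w$ approaches a point of $\Omega\setminus U$. Let $R$ be a rational function whose zeros are exactly those punctures. Then $R\circ\psi$, extended by zero, is a continuous map from $\Omega$ to the sphere. Rad\'o's theorem \cite[Ch.~12]{Rud87} states that a continuous function which is holomorphic off its zero set is holomorphic. So this extension is meromorphic on $\Omega$, and $\Omega\setminus U$ is discrete.

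An injective meromorphic function has no isolated essential singularity. Therefore $\psi$ extends injectively to $\Omega$, and then to the sphere. It is a M\"obius map.

By Step 3, $\psi(0)=0$, so $\psi(w)=w/(c_1w+c_2)$. We have $\tilde a=\psi(a)$ and, by the flip, $\tilde b=\psi(b)$. Now \eqref{eq:quad} gives $c_1a=c_1b$, so $c_1=0$. Since $f$ and $\tilde f$ are unbounded exactly at their punctures, $\psi$ maps $\{-e^{\pm h/2}\}$ onto $\{-e^{\pm\tilde h/2}\}$. This forces $c_2=1$ and $h=\tilde h$. Hence $f=\tilde f$ and $H=\tilde H$. \qed

\subsection{Proof of Theorem~\ref{thm:dropped}}

The case $\nu=0$ is characterized by $r_m=0$ and has $\delta_0=1$, so we set it aside. Let $\chi=\limsup r_m^{1/m}$. The function $H$ is convex and continuous on $[0,1]$.

Suppose first that its minimum on $[0,1]$ is attained at an endpoint, which after a swap is $0$. Then $\int x\,d\nu=H'(0+)\ge0$. So the random walk $S_m$ with step law $\nu/H(0)$ has integrable steps of nonnegative mean. Every such walk satisfies $\sum_m\Pr(S_m\ge0)/m=\infty$ \cite[Theorem~4.1]{Spi56}. By \eqref{eq:r},
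\[
H(0)^m\Pr(S_m\ge0)\le r_m\le H(0)^m .
\]
Therefore $\chi=H(0)=1-\delta_0$, and the series $\sum_m r_m/(m\chi^m)$ diverges.

Otherwise the pair is two-sided and has a saddle in $(0,1)$. By Lemma~\ref{lem:saddle}, the same series converges. Twins therefore fall in the same case, and in the first case we are done.

In the second case, $s(v)$ extends to an increasing real analytic map from an interval $(-v_0,v_1)$ onto $(0,1)$. Its endpoints satisfy $\rho e^{v_0^2/2}=H(0)$ and $\rho e^{v_1^2/2}=H(1)$. Let $v_*=\min\{v_0,v_1\}$. The function $w$ increases from $0$ to $\infty$ on $(0,1)$. So $K$ is real analytic on $[0,v_*)$ and tends to $+\infty$ at $v_*$. By Lemma~\ref{lem:saddle} and analytic continuation, twins have the same $\rho$ and the same $v_*$. Thus they have the same $\delta_0=1-\rho e^{v_*^2/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:js}}

Here $H(0)=H(1)=1$ and $H$ is strictly convex. So both pairs have saddles in $(0,1)$, and $h=\tilde h=0$. With natural logarithms,
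\begin{align*}
\log2-\JS(P^m,Q^m)&=\frac12\int\big(e^x\log(1+e^{-x})+\log(1+e^x)\big)\,\nu^{*m}(dx)\\
&=\frac1{2\pi i}\int_{\re s=1/2}H(s)^m\,\frac{\pi\,\omega(s)}{2\sin\pi s}\,ds .
\end{align*}
The second equality follows by Mellin inversion from $\int_0^\infty y^{-s-1}\log(1+y)\,dy=\pi/(s\sin\pi s)$, valid for $0<\re s<1$.

Put $y(v)=\log w(s(v))$. For small $v>0$, Lemma~\ref{lem:saddle} says that the interval $[y(-v),y(v)]$ has the same length for both pairs. Repeat the smooth case of its proof with the new kernel in place of $\omega$. It shows that the two pairs also have the same value of
\[
\int_{s(-v)}^{s(v)}\frac{\omega(s)}{\sin\pi s}\,ds=\int_{y(-v)}^{y(v)}\frac{dy}{\sin\big(\pi/(1+e^{-y})\big)} .
\]
The last integrand is even and strictly increasing in $|y|$. Its integral over an interval of given length is therefore strictly increasing in the absolute value of the midpoint.

So the two midpoints agree up to sign, and by analyticity the sign does not depend on $v$. Hence $\tilde s(v)=s(v)$ or $\tilde s(v)=1-s(-v)$. Since $\rho=\tilde\rho$, we get $\tilde H(s)=H(s)$ or $\tilde H(s)=H(1-s)$ on an interval, and then on $[0,1]$. \qed

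\section{Related work}
\label{sec:related}

\paragraph{From the pair to the losses.}
The region and the packed losses are taken from \cite{LKFO}, which uses Blackwell's comparison of experiments \cite{Bla53} to bound the losses. Estimates for the total variation distance between product measures have since been given by Kontorovich \cite{Kon24} and, up to universal constants, by Avital, Kontorovich, Vershynin and Zou \cite{AKVZ}. Chernoff's theorem \cite{Che52} recovers one number from the packing curve, namely $\min_{[0,1]}H$. Expansions of the type \eqref{eq:expansion}, for smooth and for lattice laws, go back to Bahadur and Ranga Rao \cite{BR60}. Mu, Pomatto, Strack and Tamuz \cite{MPST} use R\'enyi divergences to characterize, for generic bounded pairs, when one region $\cR(P^m,Q^m)$ eventually contains another. Their comparison involves the whole region of each power. We know of no earlier treatment of the inverse problem for the packing curve.

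\paragraph{Inverse problems for random walks.}
Kwa\'snicki \cite{Kwa19} proved a conjecture of Chaumont and Doney \cite{CD17}: a nondegenerate random walk is determined by the laws of the positive parts of its positions. That result takes a full distribution at each time as its data, where \eqref{eq:r} supplies one number.

The closest work is Larsen's \cite{Lar24}, which follows a result of Zhou \cite{Zho15} for symmetric walks. Larsen shows that a primitive, finitely supported, mean-zero walk on $\Z$ is determined among such walks, up to reflection, by its return probabilities, provided its degree is neither $10$ nor a square. He uses Laplace's method to recover a difference of two inverse branches, and Galois theory with the classification of finite simple groups to separate them. Our proof of Theorem~\ref{thm:light} has the same two stages. Our branches are in general transcendental, and we separate them using the two poles of $\omega$. The non-lattice case of Theorem~\ref{thm:finite}, where the expansion \eqref{eq:expansion} is unavailable, needs a different method.

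\paragraph{Borrowed techniques.}
Formula \eqref{eq:mellin} is a form of Lewis's option pricing formula \cite{Lew01}. Its kernel and the Jensen-Shannon kernel also appear in \cite{VZ12}. The race between Poisson processes in Proposition~\ref{prop:twins}(a) is classical. The congruence $g(z)^\ell\equiv g(z^\ell)$ is the standard tool for constant terms of powers of integer Laurent polynomials; see \cite{RZ14}. We apply it to sums over a half-line with real exponents, and use the first terms at which the resulting Lucas-type pattern fails.

\section{Discussion}
\label{sec:discussion}

On finite alphabets, the packed losses determine the mode collapse region apart from the two evident ambiguities. On general spaces they need not, but for regular pairs they still determine the dropped mass.

Several questions remain open. Our uniqueness theorems compare two finite pairs or two regular pairs. We do not know whether regularity can be removed from Theorems~\ref{thm:light} and~\ref{thm:dropped}. We also have no description of all the twins of a given pair. Finally, the proofs use exact values of the losses at large degrees of packing, and they give no error bounds. It would be useful to know how well the region can be located from approximate losses at the small degrees used in training.

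\end{document}
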